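# Tight Bounds on the Minimax Risk for Source Localization with Uniform and Optimal Sensor Placement

Claude

*Autonomous unpublished manuscript*

***Abstract*—A point source on a circle of circumference $S$ is observed in Gaussian noise by $m$ point sensors, through a Lipschitz impulse response of width $w<S/2$. Venkatesh and Grover gave a lower bound on the minimax mean squared location error that holds for all such responses. For uniformly placed sensors, we determine the best possible bound of this kind up to a universal constant factor, for every number of sensors, number of trials and noise level. When $mw\ge 2S$, we do the same for arbitrary placements. The two answers differ. For $mw\ge2S$ and large $L=S/w$, uniform placement loses a factor of order $\log L/\log\log L$ at the worst noise level, and this loss is avoided by leaving one arc without sensors.**

## I. Introduction

Source localization is the problem of finding a point source from blurred, noisy sensor readings. Motivated by electroencephalography, Venkatesh and Grover [1] asked how the error depends on the number of sensors. They considered $m$ equally spaced sensors on a circle of circumference $S$, with $n$ trials, noise variance $\sigma^2$, and a $\kappa$-Lipschitz impulse response of width $w$. For large $m$, their main theorem bounds the minimax risk from below by approximately $V/32$, where

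$$V=\frac{\sigma^2S}{nm\kappa^2w}.$$

They gave no upper bound. They also argued informally that uniform placement is the right choice for minimax estimation.

Earlier work explains parts of the picture. The van Trees inequality [2] essentially replaces $1/32$ by $1$ (Lemma 1 below). Arias-Castro and Zheng [3] obtain the parametric rate and local asymptotic minimaxity for a smooth template. Barnes, Guo, Dytso and Grover [4] obtain asymptotically sharp constants for a power-law source in a ball, in a range of dimensions. These results describe small errors.

Large errors, in which noise imitates a distant source, are a classical subject in delay estimation [5], [6]. Approximating their probability by the error probability of orthogonal signals is a textbook idea [5, Ch. 8], and Merhav [7] studies the resulting phase transitions on the exponential scale. Determining the risk within a constant factor requires more: the exponent and its prefactor must both be correct, and both depend on where the sensors are.

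This paper makes three contributions.

- For uniform placement, Theorem 1 gives a lower bound valid for every admissible response and all parameter values. An explicit response and estimator attain it within a universal constant. It exceeds $V$ by an unbounded factor, both near the noise threshold and when the sensor spacing approaches $w$.
- For $mw\ge2S$, Theorem 2 gives the corresponding tight bound over all placements. Its proof rests on a quantitative form of the polarization inequality of Hardin, Kendall and Saff [8].
- Two corollaries locate the regime in which the best risk of a dense array is asymptotic to $V$, and give the order of the worst-case loss from uniform placement when $mw\ge2S$.

To our knowledge, neither characterization was previously known. Section II describes the model, Section III proves the results, and Section IV discusses them. Two geometric lemmas are proved in the appendices.

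## II. Source Localization in 1D

### A. Description of the domain

The location $\theta$ lies on a circle of circumference $S$, and $|\theta-\theta'|$ denotes distance along the circle. Our lower bounds therefore also hold for the ordinary distance on $[0,S)$.

### B. Sensor configuration

A placement is a fixed list $\mathbf s=(s_0,\dots,s_{m-1})$ of points, not necessarily distinct. The uniform placement has $s_k=kS/m$.

### C. Signal model

Let $\mathcal G$ be the class of $\kappa$-Lipschitz functions that vanish outside $[-w/2,w/2]$, where $w<S/2$. The impulse response $g\in\mathcal G$ is known. The noiseless reading of sensor $k$ is $x_k(\theta)=g(s_k-\theta)$.

### D. Sensor and noise model

As in the point sensor model of [1], we observe $n$ independent draws from $\mathcal N(x(\theta),\sigma^2\mathbf I)$. Define

$$\mathfrak M(g,\mathbf s)=\inf_{\hat\theta}\sup_\theta\mathbb E|\hat\theta-\theta|^2 .$$

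Let $\mathfrak M_{\rm unif}$ be its infimum over $g\in\mathcal G$ for the uniform placement, and $\mathfrak M_{\rm opt}$ its infimum over both $g$ and $\mathbf s$. Thus $\mathfrak M_{\rm unif}$ is the largest lower bound that holds under the hypotheses of [1, Thm. 3].

The results are stated in terms of

$$L=\frac Sw,\qquad r=\frac{mw}S,\qquad A^2=\frac{n\kappa^2}{\sigma^2}\sum_{k\in\mathbb Z}\Big(\frac w2-\Big|k+\frac12\Big|\frac Sm\Big)_+^2,\qquad N=\min\{m,\,L(1+A)\}.$$

Here $r$ is the number of sensors per response width, and $A^2$ is the largest possible signal-to-noise ratio for a source midway between two uniform sensors. The number $N$ will count the locations that compete with the true one.

In the proofs we measure length in units of $S/m$, so that $S=m$ and $w=r$. Averaging the trials and rescaling gives the sufficient statistic

$$Y=x(\theta)+Z,\qquad Z\sim\mathcal N(0,\mathbf I),$$

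where $g$ is now $a$-Lipschitz, with $a=\kappa S\sqrt n/(m\sigma)$. Put

$$T(t)=(r/2-|t|)_+,\qquad U(\theta)=\sum_kT(s_k-\theta)^2,\qquad e(h)=\sum_{k\in\mathbb Z}T\big((k+\tfrac12)h\big)^2 .$$

Since $|g|\le aT$, we have $\|x(\theta)\|^2\le a^2U(\theta)$. Also $A^2=a^2e(1)$. For a grid of spacing $h$, the function $U$ is convex and symmetric between adjacent sensors, so its minimum is $e(h)$.

The symbols $c,C,\lesssim,\gtrsim,\asymp$ involve only universal positive constants. For $1<r\le3$ we have $e(1)=(r-1)^2/2$. For $r\ge2$ and $1/2\le h\le1$,

$$e(h)\asymp r^3,\qquad -e'(h)=2\sum_k|k+\tfrac12|\,T\big((k+\tfrac12)h\big)\asymp r^3. \tag{1}$$

The lower bounds in (1) come from the terms with $|k+\frac12|\le r/4$.

## III. Tight bounds on the minimax risk for the one-dimensional model

### A. Preliminaries

Let $Q$ be the standard Gaussian tail function. Its hazard rate $-Q'(y)/Q(y)$ is increasing and lies between $y$ and $1+y_+$. Hence, for $s\ge0$,

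$$e^{-s(1+(y+s)_+)}\le \frac{Q(y+s)}{Q(y)}\le e^{-ys-s^2/2}. \tag{2}$$

We use three published results.

*Rice's bound [9].* If $v$ is a piecewise smooth curve of length $\Lambda$ on the unit sphere and $\tau\ge0$, then

$$\mathbb P\big(\sup\langle v,Z\rangle\ge\tau\big)\le Q(\tau)+\frac{\Lambda}{2\pi}e^{-\tau^2/2}. \tag{3}$$

*Gaussian isoperimetry [10].* If $F$ is $M$-Lipschitz and $\mathbb P(F(Z)\ge B)=Q(z)$, then $\mathbb P(F(Z)\ge B+s)\le Q(z+s/M)$ for $s\ge0$.

*Polarization [8, Thm. 1].* If $f$ is continuous, nonnegative, nonincreasing and convex, then equally spaced points maximize $\min_\theta\sum_kf(|s_k-\theta|)$ among placements of $m$ points on a circle.

The following periodic van Trees bound is standard (compare [2], [11]).

*Lemma 1:* For all $g\in\mathcal G$ and all placements, $\mathfrak M(g,\mathbf s)\ge(V^{-1}+4\pi^2/S^2)^{-1}$.

*Proof:* Let $R$ be the risk of an estimator under the uniform prior. The average Fisher information is at most $a^2r$, which is $V^{-1}$ in our units. The function $\chi(t)=\frac m{2\pi}\sin\frac{2\pi t}m$ satisfies $|\chi(t)|\le|t|$ and $\chi'(t)\ge1-2\pi^2t^2/m^2$. Integration by parts in $\theta$ and Cauchy–Schwarz give

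$$1-2\pi^2R/m^2\le\mathbb E\chi'(\theta-\hat\theta)\le\sqrt{Ra^2r}.$$

Hence $Ra^2r\ge1-4\pi^2R/m^2$. ■

For real $K\ge1$ and real $B$, define

$$p(K,B)=\mathbb E\min\{1,\,KQ(B+\xi)\},\qquad\xi\sim\mathcal N(0,1).$$

This is the truncated union bound for a signal of norm $B$ with $K$ orthogonal competitors. It is continuous and decreasing in $B$.

*Lemma 2:* Let $1\le K\le K'$.

(a) $(K/K')\,p(K',B)\le p(K,B)\le p(K',B)$, and $p(1,B)=Q(B/\sqrt2)$.

(b) If $B\ge1$, then $Q(3B/4)\le e^{-1/32}p(K,B)$.

(c) If $y>0$ and $KQ(y)\ge1$, then $p(K,B)\ge p\big(K',B+y^{-1}\log(K'/K)\big)$.

(d) Increasing $B$ by $s\ge0$ increases $Q^{-1}(p(K,B))$ by an amount between $s/\sqrt2$ and $s$.

*Proof:* Part (a) is immediate, and (b) follows from (a) and (2). For (c), note that $KQ(t)<1$ forces $t>y$, and apply (2) to the integrand.

The upper bound in (d) is the Neyman–Pearson lemma, since the integrand takes values in $[0,1]$. For the lower bound, write $p(K,B)=\mathbb P(X-\xi\ge B)$, where $X=Q^{-1}(Q(\xi')/K)$ and $\xi'$ is an independent copy of $\xi$. The hazard rate is increasing, so $X$ is 1-Lipschitz in $\xi'$. Apply isoperimetry with $M=\sqrt2$. ■

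By (a), $m^2p(N,A)\le r^2L^3(1+A)e^{-A^2/4}$. Therefore

$$m^2p(N,A)\lesssim\frac{r^2}{1+A^2}\qquad\text{if }L\lesssim1\text{ or }A^2\ge24\log L. \tag{4}$$

### B. A lower bound from weakly sensed locations

The next lemma converts a large set of weakly sensed locations into a bound on the risk, with no loss in signal-to-noise ratio.

*Lemma 3:* Fix any placement and any $g\in\mathcal G$. Let $B\ge1$ and $b\ge r/B$. Suppose that the closed $b$-neighborhood of $\{a^2U\le B^2\}$ has measure at least $\mu$, where $\mu\ge32\max\{r,b\}$. Then

$$\mathfrak M(g,\mathbf s)\gtrsim\mu^2\,p(\mu/b,B).$$

*Proof:* A maximal $b$-separated subset $\{\theta_j\}$ of $\{a^2U\le B^2\}$ has $K_0\ge\mu/(4b)$ points. Number them around the circle and put $K=\lfloor K_0/4\rfloor\ge\mu/(32b)$. The groups $J_1=\{1,\dots,K\}$ and $J_2=\{2K+1,\dots,3K\}$ are at distance at least $\mu/32\ge r$. By Lemma 2(a), it suffices to show that every test between their uniform mixtures has error probability $\gtrsim p(K,B)$.

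*Equalizing the norms.* Give each hypothesis a new coordinate of its own, and extend $x(\theta_j)$ in that coordinate to a vector $X_j$ of norm $B$. Observing these extra coordinates in unit noise can only help the test. Write $j\sim i$ if $|\theta_j-\theta_i|<r$. Otherwise $X_j\perp X_i$. With $\Delta_{ij}=\|X_i-X_j\|$, we claim that

$$\sum_{j\sim i}e^{-\Delta_{ij}^2/128}\lesssim1. \tag{5}$$

The sum has at most $2r/b+1\le3B$ terms. Let $t_j$ be the vector with entries $t_{jk}=aT(s_k-\theta_j)$. For $j\ne i$, the bounds $|g|\le aT$ and $\|t_j\|\le B$ give

$$\Delta_{ij}^2\ge2B^2-2\langle t_i,t_j\rangle\ge\|t_i-t_j\|^2+B^2-\|t_i\|^2.$$

This proves (5) if $\|t_i\|^2\le B^2/2$. Otherwise, Jensen's inequality gives

$$e^{-\Delta_{ij}^2/128}\le\sum_{k:\,t_{ik}>0}\frac{t_{ik}^2}{\|t_i\|^2}\exp\Big(-\frac{B^2}{256}\Big(1-\frac{t_{jk}}{t_{ik}}\Big)^2\Big).$$

Fix $k$ and sum the exponential over $j\sim i$. The terms with $t_{jk}=0$ contribute at most $3Be^{-B^2/256}$. On each side of $s_k$, the remaining ratios $t_{jk}/t_{ik}$ are spaced at least $2b/r\ge2/B$ apart, so they contribute $O(1)$. This proves (5).

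*The competing group.* Let $\xi_j=\langle X_j,Z\rangle/B$ and $\tau\ge B/4$. Applying (2) to the tail of $\xi_i+\xi_j$,

$$\mathbb P(\xi_i\ge\tau,\ \xi_j\ge\tau)\le Q(\tau)e^{-\tau^2\Delta_{ij}^2/(8B^2)}\le Q(\tau)e^{-\Delta_{ij}^2/128}.$$

By (5), the number of $j\in J_2$ with $\xi_j\ge\tau$ has second moment at most $CKQ(\tau)+(KQ(\tau))^2$. Hence

$$\mathbb P\big(\max_{j\in J_2}\xi_j\ge\tau\big)\gtrsim\min\{1,KQ(\tau)\}. \tag{6}$$

*The true group.* Put $\Lambda_\nu(Y)=\sum_{j\in J_\nu}e^{\langle X_j,Y\rangle}$. Exchanging the groups if necessary, assume that the median of $\Lambda_1(Z)$ is at most the median $M$ of $\Lambda_2(Z)$. The smallest sum of the two error probabilities is the mean of $\min\{1,\Lambda_2/\Lambda_1\}$ under the first mixture.

Let $i\in J_1$ be the true hypothesis, and condition on $B+\xi_i=\tau\ge B/4$. Then $\langle X_j-X_i,Y\rangle$ is Gaussian, with mean $-\Delta_{ij}^2\tau/(2B)$ and variance at most $\Delta_{ij}^2$. Thus

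$$\mathbb E\,e^{\langle X_j-X_i,Y\rangle/8}\le e^{-\Delta_{ij}^2/128}.$$

Use (5), Markov's inequality, and $\sum y_j^8\le(\sum y_j)^8$ for $y_j\ge0$. With probability at least $3/4$, the terms of $\Lambda_1$ with $j\sim i$ total at most $Ce^{B\tau}$. The other terms contain no signal and are independent of $\xi_i$, so they total at most $M$ with probability at least $1/2$. Hence $\Lambda_1\le Ce^{B\tau}+M$ with conditional probability at least $1/4$.

The variable $\Lambda_2$ is independent of these events. By (6) and the definition of $M$, it is at least $\max\{M,e^{B\tau}\}$ with probability $\gtrsim\min\{1,KQ(\tau)\}$. The error probability is therefore

$$\gtrsim\mathbb E\big[\min\{1,KQ(B+\xi)\};\ \xi\ge-3B/4\big]\ge p(K,B)-Q(3B/4).$$

Lemma 2(b) completes the proof. ■

### C. Uniformly placed sensors

We can now give the tight form of [1, Thm. 3].

*Theorem 1:* For all integers $m,n\ge1$, all $\sigma,\kappa>0$ and all $0<w<S/2$,

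$$\boxed{\ \mathfrak M_{\rm unif}\asymp\frac{w^2}{1+A^2}+S^2\,p(N,A).\ }$$

The upper bound uses the following construction, proved in Appendix A.

*Lemma 4:* For uniform placement and $r>1$, there is a piecewise linear $g\in\mathcal G$, equal to $aT$ when $r\ge2$, with the following properties.

(i) $\|x(\theta)\|\ge A$ for all $\theta$. For $y\ge1$, the set $\{\|x\|^2\le A^2+y\}$ is covered by $O(N\sqrt y)$ arcs, each of which $x$ maps to a curve of length at most 1.

(ii) $\|x(\theta)-x(\theta')\|\gtrsim(A/r)\min\{|\theta-\theta'|,r\}$.

(iii) If $r\ge2$, then $\|x'(\theta)\|\lesssim A/r$ almost everywhere.

*Proof of Theorem 1:* If $r\le1$, then $A=0$ and the right side has order $m^2$. Two locations at distance at least $m/3$ both give zero signal: two half-integers if $m\ge2$, or $\pm1/4$ if $m=1$. So the risk also has order $m^2$. Assume from now on that $r>1$.

*Lower bound.* For $r\ge3/2$ we have $A^2\asymp a^2r^3$, and Lemma 1 gives the first term.

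For $1<r<3/2$, only sensor 0 responds to a source in $I=[r/2-1,1-r/2]$, and $|I|\ge1/2$. At both ends of $I$, $|x_0|\le a(r-1)=\sqrt2A$. Let $K=\lceil1+3A\rceil$. Some increment of $x_0$ over a subinterval of length $|I|/K$ has magnitude at most 1. Otherwise, by continuity, all such increments would have the same sign, and $x_0$ would change by more than $K$ across $I$. Testing the endpoints of this subinterval has error probability at least $Q(1/2)$, which gives the first term.

If $L<32$, the second term is covered by (4). If $L\ge32$, apply Lemma 3 with $B=\max\{A,1\}$, $b=\max\{1,r/B\}$ and $\mu=m$. This is allowed because $a^2U=A^2$ at every half-integer. Since $m/b\ge N/2$, and $p(m/b,1)\gtrsim1$, the risk is $\gtrsim m^2p(N,A)$.

*Upper bound.* If $A<1$, then $p(N,A)\gtrsim1$ and there is nothing to prove. Otherwise take $g$ from Lemma 4 and put $v=x/\|x\|$. The estimator has two stages:

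1. Let $\tilde\theta$ maximize the score $\langle v(t),Y\rangle-\frac12(\|x(t)\|-A)$ over the circle.
2. Let $\hat\theta$ minimize $\|Y-x(t)\|$ over $|t-\tilde\theta|\le2r$.

Let $H(\tau)$ be the probability that the maximal score is at least $\tau$ when $Y$ is replaced by $Z$. Suppose that $A/4\le\tau\le A$. On the set $\{j\le\|x\|^2-A^2<j+1\}$, the penalty is at least $\beta_j=\frac12(\sqrt{A^2+j}-A)$. Here $\beta_j\le\sqrt j$ and

$$\tau\beta_j+\beta_j^2/2\ge\beta_j(A+\beta_j)/4=j/16.$$

On each arc from (i), the curve $v$ has length at most $1/A$. Equations (2) and (3) therefore give

$$H(\tau)\lesssim\sum_{j\ge0}N(j+1)e^{-j/16}Q(\tau)\lesssim NQ(\tau).$$

The score at the true $\theta$ is at least $A+\xi$, where $\xi=\langle v(\theta),Z\rangle$. Scores at distance at least $r$ contain no signal and are independent of $\xi$. As $H$ is nonincreasing,

$$\mathbb P(|\tilde\theta-\theta|\ge r)\le2\,\mathbb E[H(A+\xi);\ \xi\le0]\lesssim Q(3A/4)+p(N,A)\lesssim p(N,A). \tag{7}$$

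On the complementary event $\Omega$, we have $|\hat\theta-\theta|\le3r$, and $\Delta=x(\hat\theta)-x(\theta)$ satisfies $\|\Delta\|^2\le2\langle\Delta,Z\rangle$.

If $r<2$, then $\Delta$ is supported on a fixed set of at most 15 sensors. So $\mathbb E[\|\Delta\|^2;\Omega]\le60$, and (ii) gives $\mathbb E[|\hat\theta-\theta|^2;\Omega]\lesssim r^2/A^2$.

If $r\ge2$, then by (ii) the event $\Omega\cap\{D/2<|\hat\theta-\theta|\le D\}$ implies

$$(AD/r)^2\lesssim\int_{-D}^{D}|\langle x'(\theta+t),Z\rangle|\,dt.$$

By (iii), the integral has $L^4$ norm $\lesssim AD/r$. Markov's inequality and summation over dyadic $D$ yield

$$\mathbb P\big(\Omega,\ |\hat\theta-\theta|>yr/A\big)\lesssim y^{-4}. \tag{8}$$

Again $\mathbb E[|\hat\theta-\theta|^2;\Omega]\lesssim r^2/A^2$. Together with (7), this proves the upper bound. ■

### D. Optimally placed sensors

*Theorem 2:* Suppose in addition that $mw\ge2S$. Let $\varphi\in(0,1)$ be the unique solution of $\varphi^2=p\big(N,(1+\varphi)A\big)$. Then

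$$\boxed{\ \mathfrak M_{\rm opt}\asymp\frac{w^2}{1+A^2}+S^2\varphi^2.\ }$$

The triangular response attains this order, with sensors equally spaced either on the whole circle or on a single arc.

The polarization inequality supplies one weakly sensed location for any placement. The lower bound needs many, and the next lemma provides them. It is proved in Appendix B.

*Lemma 5:* Let $r\ge2$, $L\ge8$ and $0<\eta\le1/2$, and put $e_\eta=e(1-\eta)$. For any placement, define

$$d_b(t)=\max_{|t'-t|\le b}\,(e_\eta-U(t'))_+ .$$

There is a universal $c_0>0$ such that

$$\text{(a)}\quad\frac1m\int d_r\ge c_0\eta e_\eta,\qquad\qquad\text{(b)}\quad\frac1m\int d_1^3\ge(c_0\eta e_\eta)^3.$$

*Proof of Theorem 2:* Since $\varphi^2\le p(N,A)$, Lemma 1 and Theorem 1 settle the cases in (4). We may therefore take $L$ large. Write $\ell=\log L$ and $\lambda=\log\ell$.

If $A^2\le\ell$, then $p(N,1.1A)\ge1/2$, so $\varphi\ge0.1$. The upper bound is then trivial, and the lower bound follows from the case $A^2=\ell$ because added noise cannot reduce the risk. So assume $\ell\le A^2\le24\ell$, and put

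$$B_*=(1+\varphi)A,\qquad z=Q^{-1}(\varphi^2),\qquad\bar z=\max\{z,1\}.$$

Lemma 2(a) gives $\bar z\lesssim\sqrt\ell$.

*Lower bound.* Fix $g$ and the placement. Let $\eta=c_1\max\{\varphi,1/(\bar zA)\}$, so that $\eta\gtrsim1/\ell$. By (1), a small constant $c_1\le1/2$ ensures that

$$A\le a\sqrt{e_\eta}\le B_*+1/\bar z.$$

Let $u$ range over those of $1,2,4,\dots$ for which $\delta_u=c_0\eta u/2\le1$. Put $B_u=a\sqrt{e_\eta}\,(1-\delta_u/2)$. Then $a^2U\le B_u^2$ wherever $U\le(1-\delta_u)e_\eta$, and

$$A/2\le B_u\le B_*+(1-c_2u)/\bar z$$

for a universal $c_2>0$. We claim that

$$p(N,B_u+1/\bar z)\gtrsim\min\{1,\varphi^2e^{cu}\}. \tag{9}$$

If $c_2u\le4$, Lemma 2(d) and (2) bound the left side below by $Q(z+2/\bar z)\gtrsim\varphi^2$. Otherwise Lemma 2(d) bounds it below by $Q(z-y)$, where $y=c_2u/(3\bar z)$. This is at least $Q(1)$ if $z\le1$ or $y\ge z$. In the remaining case it is at least $Q(z)e^{zy/2}=\varphi^2e^{c_2u/6}$. This proves (9).

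Suppose first that $z\le5\sqrt\lambda$. Let $f_u$ be the fraction of the circle on which $d_r\ge\delta_ue_\eta$. Lemma 5(a) implies $\sum_uuf_u\ge1/2$, whereas $\sum_uu(u^{-2}+\eta)\lesssim1$. So some $u$ has

$$f_u\gtrsim u^{-2}+\eta\gtrsim u^{-2}+\varphi.$$

For large $L$ we have $f_uLQ(\sqrt\ell)\ge1$, $N/(f_uL)\le\ell^2$ and $2\lambda/\sqrt\ell\le1/\bar z$. Lemma 3 with $b=r$, Lemma 2(c) and (9) now give

$$\mathfrak M(g,\mathbf s)\gtrsim m^2f_u^2\,p(f_uL,B_u)\gtrsim m^2f_u^2\min\{1,\varphi^2e^{cu}\}\gtrsim m^2\varphi^2.$$

Suppose instead that $z>5\sqrt\lambda$, so that $\varphi^2\le\ell^{-12}$. Now let $f_u$ be the fraction on which $d_1\ge\delta_ue_\eta$. Lemma 5(b) implies $\sum_uu^3f_u\ge7/8$, so some $u$ has $f_u\gtrsim u^{-4}\gtrsim\ell^{-4}$. Apply Lemma 3 with $b=\max\{1,r/B_u\}$. Since $m/b\gtrsim N$, Lemma 2(a) and (9) give

$$\mathfrak M(g,\mathbf s)\gtrsim m^2f_u^3\min\{1,\varphi^2e^{cu}\}\gtrsim m^2\varphi^2.$$

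In both applications, $\mu=f_um\ge32r$ because $L$ is large. Lemma 1 supplies the other term of the theorem.

*Upper bound.* If $\varphi A\le1/\bar z$, then $p(N,A)\le Q(z-1/\bar z)\lesssim\varphi^2$, and uniform placement suffices. Otherwise

$$\varphi\gtrsim1/\ell,\qquad\bar z\lesssim\sqrt\lambda. \tag{10}$$

We may assume that $\varphi$ is below a small constant, since the risk never exceeds $m^2$. By (1), choose $h=1-C\varphi\ge1/2$ with $a^2e(h)\ge B_*^2$. Take $g=aT$ and $s_k=kh$. On $I=[r/2,(m-1)h-r/2]$ we have $\|x\|\ge B_*$, and the curve $v=x/\|x\|$ has length $\lesssim ma\sqrt r/A\lesssim L$.

Define $\tau_0$ by $NQ(\tau_0)=1$, so that $\sqrt\ell\le\tau_0\lesssim\sqrt\ell$. Put $\tau=\tau_0+3\lambda/\sqrt\ell$. The estimator returns a maximizer of $\langle v(t),Y\rangle$ over $I$ if the maximum is at least $\tau$, and returns 0 otherwise.

By (2) and (3), the noise $\langle v,Z\rangle$ reaches $\tau$ with probability $\lesssim L\sqrt\ell\,Q(\tau)\le\ell^{-5/2}\lesssim\varphi^2$. Outside this event, any returned maximizer is within $r$ of $\theta$.

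If $\theta\notin I$, returning 0 makes an error $\lesssim\varphi m+r$. If $\theta\in I$, the threshold is missed with probability at most $Q(B_*-\tau)$. Since $Q(z)=p(N,B_*)\ge Q(B_*-\tau_0)$, this probability is at most $Q(z-3\lambda/\sqrt\ell)$, which is $\lesssim\varphi^2$ by (2) and (10). The total risk is $\lesssim r^2+\varphi^2m^2\lesssim\varphi^2m^2$. ■

### E. The sharp constant and the cost of uniform placement

*Corollary 1:* Fix $0<\epsilon<1$, and consider any sequence of problems with $r\ge2$.

(a) If $r\to\infty$, $A\to\infty$ and $A^2\ge(12+\epsilon)\log L$, then $\mathfrak M_{\rm unif}\sim\mathfrak M_{\rm opt}\sim V$.

(b) If $L\to\infty$ and $1\le A^2\le(12-\epsilon)\log L$, then $\mathfrak M_{\rm opt}/V\to\infty$.

*Proof:* Note that $V\asymp r^2/A^2$.

(a) Lemma 1 gives the lower bound. For the estimator of Theorem 1, the event in (7) contributes $O(r^2L^3Ae^{-A^2/4})=o(V)$. Write

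$$x(\theta+t\sqrt V)-x(\theta)=t\beta+R(t),\qquad\beta=\sqrt V\,x'(\theta+).$$

Then $\|\beta\|\to1$. For $|t|\le K$, only $O(1+K\sqrt V)$ sensors change slope, so $\|R'(t)\|^2\lesssim(1+K\sqrt V)/r\to0$. Uniformly on this interval, the least-squares criterion equals a constant plus $t^2-2t\langle\beta,Z\rangle+o_{\mathbb P}(1)$.

On $\Omega$ the search arc contains the $r$-neighborhood of $\theta$, and (8) makes $(\hat\theta-\theta)^2/V$ uniformly integrable there. So $\mathbb E[|\hat\theta-\theta|^2;\Omega]\sim V$, uniformly in $\theta$.

(b) At $B^2=(12-\epsilon/2)\log L$,

$$p(N,B)\ge Q(B/2)\min\{1,LQ(B/2)\}=L^{-2+\epsilon/8+o(1)}.$$

Either $(1+\varphi)A\le B$, so that $\varphi^2\ge p(N,B)$, or $\varphi\gtrsim\epsilon$. In both cases $L^2\varphi^2\to\infty$, and Theorem 2 applies. ■

The value 12 agrees with the classical exponent calculation for pulse-position modulation recalled in [7].

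*Corollary 2:* Fix $n,\kappa,w,S$ and $m$, with $L\ge16$ and $m\ge2L$. Then

$$\sup_{\sigma>0}\frac{\mathfrak M_{\rm unif}}{\mathfrak M_{\rm opt}}\asymp\frac{\log L}{\log\log L}.$$

*Proof:* Use the notation from the proof of Theorem 2. The ratio is at least 1. It is $O(1)$ unless $L$ is large, $\ell\le A^2\le24\ell$ and (10) holds. In that case it is $\lesssim p(N,A)/\varphi^2$.

Fix a small constant $c>0$. If $\varphi\ge c\sqrt{\lambda/\ell}$, the ratio is $O(\ell/\lambda)$. Otherwise Lemma 2(d) and (2) give $p(N,A)/\varphi^2\le e^{\varphi A(1+\bar z)}\le\sqrt\ell$. This proves the upper bound.

For the lower bound, take $L$ large and choose $\sigma$ so that $LQ(A)=1$. Then $p(N,A)\ge1/2$, so $\mathfrak M_{\rm unif}\asymp S^2$. With $\varphi_0=3\sqrt{\lambda/\ell}$,

$$p\big(N,(1+\varphi_0)A\big)\le Q(\varphi_0A-1)+NQ(A+1)\le\ell^{-1}+(1+A)e^{-A}\le\varphi_0^2.$$

Hence $\varphi\le\varphi_0$, and $\mathfrak M_{\rm opt}\lesssim S^2\lambda/\ell$. ■

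## IV. Discussion

Theorem 1 gives the trade-off between sensors and trials that [1] left open. Let $r>1$, and let the target error $D$ be at most a small constant times $S^2$. Reaching $\mathfrak M_{\rm unif}\le D$ requires $A\ge1$, $LQ(A)<1$ and $A^2\gtrsim w^2/D$. Conversely, $A^2\ge C(w^2/D+\log L)$ suffices, by (4). Up to universal constants, the condition is therefore

$$nm\,\min\Big\{1,\frac{mw}S-1\Big\}^2\ \gtrsim\ \frac{\sigma^2S}{\kappa^2w^3}\Big(\frac{w^2}D+\log\frac Sw\Big).$$

Sensors and trials are interchangeable up to constants once $mw\ge2S$. Below that density, the number of trials needed diverges as the spacing approaches $w$.

Corollary 2 shows that uniform placement need not be minimax, even up to a constant. Near the noise threshold it is better to empty a short arc, strengthen the signal elsewhere, and guess the empty arc when nothing is detected.

The lower bounds hold for every response in $\mathcal G$, but the upper bounds use a well-chosen one. A particular medium may have a larger risk. We have not optimized the universal constants or determined $\mathfrak M_{\rm opt}$ for $mw<2S$, and we do not treat the integrator sensors of [1].

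## Appendix A: Construction of the impulse response

We prove Lemma 4. By symmetry between the two locations, write $\theta'=\theta+\delta$ with $0\le\delta\le m/2$.

*The case $r\ge2$.* Take $g=aT$. At almost every $\theta$, between $\lfloor r\rfloor$ and $r+1$ sensors respond. Thus $\|x'\|\le a\sqrt{r+1}\lesssim A/r$, which is (iii).

On $[0,1]$, $U$ is continuously differentiable and symmetric about $1/2$, with $U''\ge2\lfloor r\rfloor$ almost everywhere. Hence

$$\|x(\theta)\|^2\ge A^2+a^2\lfloor r\rfloor(\theta-\tfrac12)^2.$$

The set in (i) therefore lies in $m$ arcs with image length $O(\sqrt y)$ each. The whole curve has length $O(LA)$. Taking the better of the two resulting covers proves (i).

For (ii), let $q=\lfloor r/2\rfloor\ge r/4$. If $\delta\le q$, at most $q$ sensors lie strictly between $\theta$ and $\theta'$. The other readings vary monotonically as the source moves from $\theta$ to $\theta'$, and at almost every position at least $q$ of them change at rate $a$. So $\|x(\theta)-x(\theta')\|_1\ge aq\delta$. The difference has $O(r)$ nonzero entries, so its Euclidean norm is $\gtrsim a\sqrt r\,\delta$.

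If $\delta\ge q$, consider the sensors in $[\theta-3q/4,\theta+q/4]$. There are at least $q$ of them, and each reads at least $aq/4$ at $\theta$. Each is either out of range of $\theta'$, or at least $q/2$ farther from $\theta'$ than from $\theta$. The norm is therefore at least $aq^{3/2}/4\gtrsim A$.

*The case $1<r<2$.* Here a symmetric response cannot distinguish the two sides of a sensor, so we tilt the top of the triangle. Put $\alpha=a(r-1)=\sqrt2A$ and $g(t)=\psi(-t)$, where

$$\psi(t)=\min\{aT(t),\ \alpha(7-t)/8\}\quad\text{for }|t|\le1,$$

and $\psi=0$ elsewhere. Then $g\in\mathcal G$ and $x_k(\theta)=\psi(\theta-k)$.

If $|\theta-\frac12|\le(r-1)/4$, both responding sensors read the value given by $aT$. The signal then moves along a line perpendicular to $x(\frac12)$, and

$$\|x(\theta)\|^2=A^2+\|x(\theta)-x(\tfrac12)\|^2.$$

Elsewhere in $[0,1]$, the nearest sensor reads at least $3\alpha/4$, so $\|x\|^2\ge A^2+\alpha^2/16$.

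For $y<\alpha^2/16$, the set in (i) thus has image length at most $2\sqrt y$ in each unit interval. For larger $y$, the entire unit interval has image length at most the total variation of $\psi$, which is at most $2\alpha\le8\sqrt y$. Since $N\ge m/2$, (i) follows.

The function $\psi$ peaks at the point $t_0\in[-1/2,r/2-1]$ where its two defining expressions agree. Its slope on $[t_0,r/2]$ is at most $-\alpha/8$, and

$$\psi(t_0+1)=\alpha-\psi(t_0)\ge\alpha/16.$$

Choose $k$ with $\theta-k\in[t_0,t_0+1)$. Since $m>2r$, the source cannot re-enter this sensor's range from the other side before reaching $\theta'$. Hence $x_k(\theta)-x_k(\theta')\ge\min\{\alpha\delta/8,\alpha/16\}$, which proves (ii). ■

## Appendix B: A quantitative polarization inequality

We prove Lemma 5. Write $d=(e_\eta-U)_+$ for the deficit, and recall that $e_\eta\asymp r^3$. In both parts we show that a small deficit could be repaired so cheaply that the polarization inequality would fail.

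### A. Proof of part (a)

*Thinning.* Suppose that an arc of length $r$ contains more than $6r+1$ sensors. Replace them by a grid of spacing $1/2$ on the concentric arc of length $3r$. Then $U\ge e(1/2)\ge e_\eta$ at every point that the removed sensors influenced. So $d$ does not increase, while the number of sensors falls. After finitely many steps, there are at most $m$ sensors, and at most $6r+1$ in any arc of length $r$.

*Contraction.* Let $\epsilon\le1/2$ be a small constant and put

$$\omega(t)=\min\{1,\ d_r(t)/(\epsilon^2e_\eta)\}.$$

Contract the circle using the length element $(1-\omega(t))\,dt$, carrying the sensors along. No distance increases. We claim that the new value of $U$ is at least $e_\eta$ at the image of each $\theta$ with $\omega(\theta)<1$.

Only the case $d(\theta)>0$ needs proof. Let $y=\epsilon r$, and let $\nu$ be the number of sensors within $y/2$ of $\theta$. As a distribution, $(T^2)''=2\cdot\mathbb 1_{\{|t|<r/2\}}-2r\delta_0$. At most $13r$ sensors lie within $r$ of $\theta$, and $d<\epsilon^2e_\eta$ there. Therefore

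$$-2\epsilon^2e_\eta\le U(\theta+y)+U(\theta-y)-2U(\theta)\le26ry^2-ry\nu.$$

So $\nu\lesssim\epsilon r$. For small $\epsilon$, these $\nu$ sensors contribute at most $e_\eta/4$ to $U(\theta)$, and the other responding sensors contribute at least $e_\eta/2$.

Within $r$ of $\theta$ we have $\omega\ge d(\theta)/(\epsilon^2e_\eta)$. Each of those other sensors therefore moves closer to $\theta$ by at least

$$\frac{\epsilon r}2\cdot\frac{d(\theta)}{\epsilon^2e_\eta}\ge T(s_k-\theta)\,\frac{d(\theta)}{\epsilon e_\eta}.$$

Thus $U(\theta)$ increases by at least $d(\theta)/\epsilon$, proving the claim.

Let the new circumference be $mh=m-\int\omega$. If $h>0$, the images just considered are dense, so the new $U$ is at least $e_\eta$ everywhere. Add sensors if necessary to restore their number to $m$. Polarization with $f=T^2$ gives $e(h)\ge e(1-\eta)$, and hence $h\le1-\eta$ by (1). This inequality also holds if $h=0$. Thus $\int\omega\ge\eta m$, which proves (a). ■

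### B. Proof of part (b)

Put $\gamma=\eta e_\eta$ and $X=\frac1m\int(d_1/\gamma)^3$. We must show that $X\gtrsim1$, so assume $X\le1$.

For every placement, $U$ has mean $r^3/12$. For the uniform placement, $U''\le2(r+1)$ between sensors, so $r^3/12\le e(1)+r$. By (1), it follows that

$$\int(U-e_\eta)\le(r-c\gamma)m.$$

If $\gamma\ge2r/c$, then $\int d\gtrsim\gamma m$ and Jensen's inequality finishes the proof. We may thus assume $\gamma\lesssim r$. Since $\int d\le\gamma m$, this gives

$$\int|U-e_\eta|\lesssim rm. \tag{11}$$

*Lengths of the gaps.* Order the sensors and extend them periodically to the line. Let $I_k=[s_k,s_{k+1}]$ have length $G_k$. Call this gap *poor* if $U<e_\eta/2$ somewhere on it.

On any other gap, $\gtrsim r$ sensors respond at every point, so $U''\gtrsim r$. Integrating $U-e_\eta$ against the second derivative of $(t-s_k)^2(s_{k+1}-t)^2$ gives $\int_{I_k}|U-e_\eta|\gtrsim rG_k^3$. By (11) and $\sum G_k=m$, summing over one period,

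$$\sum_{k\text{ not poor}}G_k(1+G_k)\lesssim m. \tag{12}$$

Every point of a poor gap is within $r$ of $\{d\ge e_\eta/2\}$. This is clear if $G_k\le r$, and in a longer gap $U$ vanishes at distance at least $r/2$ from both ends. Consequently,

$$\sum_{k\text{ poor}}G_k\lesssim r\,|\{d_1\ge e_\eta/2\}|\lesssim Xm\gamma^3/r^8. \tag{13}$$

*A majorant for the deficit.* For $i=0,\dots,m-1$, put $u_i=\frac1{2r}\max_{[i-1,i+2]}d$. Then $\sum u_i^3\lesssim Xm(\gamma/r)^3$. Let $\mathcal K_i$ be the set of indices of the gaps meeting $[i,i+1]$, and define

$$\rho_k=\max_i\big(u_i-\operatorname{dist}(k,\mathcal K_i)\big)_+,$$

using cyclic distance between indices. Then $|\rho_{k+1}-\rho_k|\le1$ and $\rho_k\lesssim r^2$. Also $2r\rho_k\ge d$ on the 1-neighborhood of $I_k$.

With weights $G_k/(1+G_k)$, the gaps in $\mathcal K_i$ have total weight at most 3. At most $2u_i$ further gaps receive a positive value from index $i$. Hölder's inequality and $\gamma\lesssim r$ give

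$$\sum_k\frac{\rho_k^2G_k}{1+G_k}\le\sum_iu_i^2(3+2u_i)\lesssim X^{2/3}m(\gamma/r)^2.$$

Use Cauchy–Schwarz with (12) on the gaps that are not poor, and use (13) on the poor ones. This yields

$$\sum_k\rho_kG_k\lesssim X^{1/3}m\gamma/r. \tag{14}$$

*Moving the sensors.* We now move the two ends of each gap toward each other. This elementary move is the one used in [8]. Among periodic sequences with $0\le\tau_k\le\rho_k$ for which

$$s_k^*=s_k+\tau_k-\tau_{k-1}$$

is nondecreasing in $k$, choose one that maximizes $\sum\tau_k$ over a period.

Increasing $\tau_j$ shortens only gap $j$. Hence every new gap $[s_j^*,s_{j+1}^*]$ of positive length has $\tau_j=\rho_j$. Because $\tau_{j\pm1}\le\rho_j+1$, such a gap lies in the 1-neighborhood of $I_j$.

Take $\theta$ in such a gap, and let $W=[\theta-r/2,\theta+r/2]$. The new value of $U$ is

$$U^*(\theta)=\sum_{k\le j}(r/2-\theta+s_k^*)_+^2+\sum_{k>j}(r/2+\theta-s_k^*)_+^2.$$

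Put $\alpha_k=(r/2-\theta+s_k)_+$ for $k\le j$, and $\beta_k=(r/2+\theta-s_k)_+$ for $k>j$. Each is at least $T(s_k-\theta)$. Since $r\ge2$, the interval $W$ meets $I_j$, so

$$\alpha_k=|W\cap(-\infty,s_k]|,\qquad\beta_k=|W\cap[s_k,\infty)|.$$

Convexity of $t\mapsto t_+^2$ and summation by parts give

$$
\begin{aligned}
U^*(\theta)&\ge U(\theta)+2\sum_{k\le j}\alpha_k(\tau_k-\tau_{k-1})-2\sum_{k>j}\beta_k(\tau_k-\tau_{k-1})\\
&=U(\theta)+2r\tau_j-2\sum_k\tau_k|I_k\cap W|\\
&\ge e_\eta-2\sum_k\rho_k|I_k\cap W|.
\end{aligned}
$$

The new gaps of positive length cover the circle. The new placement therefore satisfies

$$d_r^*(t)\le2\sum_k\rho_k\,\big|I_k\cap[t-3r/2,\,t+3r/2]\big|.$$

Integrating, and applying part (a) to the new placement and then (14),

$$c_0\gamma m\le\int d_r^*\le6r\sum_k\rho_kG_k\lesssim X^{1/3}\gamma m.$$

Thus $X\gtrsim1$, which proves (b) after decreasing $c_0$ if necessary. ■
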